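# From Approximate Fit to Counterfactual Error in Latent Gaussian Additive-Noise Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely a latent structural causal model (SCM) must fit factual data before its counterfactuals are right. An exact fit is known to suffice when the noise is additive and Gaussian, an index modulates it sufficiently, and every non-root node receives one perfect intervention. For this design, and every true model whose mechanisms have polynomially bounded gradients, we study the largest fraction of units on which a model within squared Hellinger distance $\delta$ can mispredict a small unseen intervention. We bound this fraction from above and below by one explicit function, the *overlap profile*. The bounds match to leading order when the index is balanced, for example when each index value shifts one mean or shrinks one variance. The fraction is then $\delta^{4/(4+\mathrm{SNR})+o(1)}$ for linear mechanisms with nonnegative weights, and $\exp(-(\sqrt2+o(1))\sqrt{\log(1/\delta)})$ for $z_2=z_1^2+\varepsilon_2$. For the interventions present in the data it is at most $\delta^{1-o(1)}$. Finally, we show that telling full mediation from no mediation in a linear chain of $n$ variables can take $\exp(\Omega(4^n))$ samples, even with uniformly bi-Lipschitz decoders and counterfactual pairs as data.

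## 1 Introduction

Would this patient's scan look different had their blood pressure been slightly higher? When blood pressure is a latent cause of the scan, the answer must come from a learned latent SCM. Anonymous (2027) proves that such answers are identifiable in additive Gaussian noise models. An *exogenous index* identifies the noise, one perfect intervention per non-root node identifies the causal variables, and the two together determine counterfactuals under interventions that were never performed. The theorem compares models with exactly equal distributions, and leaves finite-sample guarantees open.

One step of that proof is sensitive to exactness. A causal variable is read off in the regime that intervenes on it, and the reading is carried to the reference regime because Gaussian laws have full support (Proposition A7, Step 1). When a mechanism is strong, the two regimes put their mass in distant regions, and the reading has to cross a gap that contains almost no data. A nonlinear decoder can stretch this gap at almost no cost in likelihood.

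We show that this gap is, to leading order, the only obstruction to stability for a balanced index, and we compute its price. The resulting failure is not extrapolation: the counterfactuals we study look like ordinary observations of the reference regime. Our contributions are:

1. **Two-sided stability bounds.** For every graph and all mechanisms with polynomially bounded gradients, we bound the worst counterfactual error at fit $\delta$ on both sides by the overlap profile (Theorem 1). The upper bound needs no quantitative regularity of either decoder or of the learned mechanisms.
2. **Rates.** For a balanced index we obtain exact exponents, which separate unseen interventions from seen ones (Corollary 2). The bounds also give a finite-sample guarantee for maximum likelihood over finite classes (Corollary 3).
3. **A lower bound for natural effects.** In a linear chain, distinguishing full mediation from none can take exponentially many samples at edge weight one, and doubly exponentially many at edge weight two (Theorem 4).

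## 2 Related Works

**Exact identification:** Counterfactuals of observed causal variables are identified under the conditions of Chen & Du (2025) and Montagna & Locatello (2026). For latent variables, Brehmer et al. (2022) use counterfactual pairs, Zhou et al. (2024) study counterfactuals between observed domains, and Anonymous (2027) reaches unseen interventions and natural effects. Our Lemma A2 is a quantitative version of the noise identification argument of Khemakhem et al. (2020) and Sorrenson et al. (2020), as adapted by Anonymous (2027). Adding a function of its parents to a latent variable is a known ambiguity of additive-noise models (Liu et al., 2024). A perfect intervention removes it, and our lower bounds restore it approximately.

**Approximate identification:** The closest work is Nielsen et al. (2025). For softmax models, they show that a small KL divergence need not imply similar representations, by rearranging well-separated clusters, and they recover stability under a different distance. We keep a distance that likelihood controls, fix the true model, and determine the rate. Finite-sample results exist for causal representations under linear mixing (Acartürk et al., 2024; Lee et al., 2026) and for nonlinear ICA (Lyu & Fu, 2022; Jiang, 2026). A linear decoder cannot stretch the gap alone, and ICA concerns only the noise variables.

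**Overlap:** Moduli of continuity in Hellinger distance are due to Donoho & Liu (1991). Overlap governs the estimation of free energy differences (Bennett, 1976), and tail behaviour governs rates for irregularly identified treatment effects (Khan & Tamer, 2010). In our setting, overlap is needed to learn what the intervened variable is.

## 3 Counterfactual Stability in Latent SCMs

**Latent structural causal models:** We use the model of Anonymous (2027), with the regimes that its identification theorem requires.

**Definition 1 (Latent SCM).** A latent SCM $\mathcal M$ generates, in the *reference regime* $v_0$,

$$z_j=m_j(z_{\mathrm{pa}(j)})+\varepsilon_j,\qquad x=f(z),\qquad \varepsilon\mid u\sim\prod_{j=1}^n\mathcal N(\mu_j(u),\omega_j^2(u)).$$

The graph is acyclic. The mechanisms are smooth, and non-constant at non-root nodes. The decoder $f:\mathbb R^n\to\mathbb R^d$ is a diffeomorphism onto its image, and the index $u$ ranges over a finite set $\mathcal U$. Each non-root node $j$ has one *designated regime* $v_j$, which replaces $m_j$ by a constant.

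Write $g^v:\varepsilon\mapsto z$ for the solution map in regime $v$, put $F^v=f\circ g^v$, and let $P_{u,v}$ be the law of $x$ in the *cell* $(u,v)$. Fix a baseline index value $u^0$ and abbreviate $P_v=P_{u^0,v}$.

By element-wise affine changes of $\varepsilon$ and $z$, we normalize every model so that $\varepsilon\mid u^0$ has the standard Gaussian law $\gamma$, and all designated constants and root mechanisms are zero. Thus $m_j$ is measured in noise standard deviations, starting from the intervention value.

**Assumption 1 (Sufficient variability).** The functions $\ell_u(e)=\log p(e\mid u)-\log p(e\mid u^0)$ and the constant $1$ span $\mathcal Q=\operatorname{span}\{1,e_j,e_j^2:j\le n\}$.

**Assumption 2 (Growth).** For some $C$, $|\nabla m_j(z)|\le C(1+|z|)^C$ for all $j$ and $z$.

Assumption 1 restates the invertible-contrast condition of Anonymous (2027). Both assumptions concern the true model only.

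Two constants describe the spread of the variances. Call $\mathcal U'\ni u^0$ a *reading set* if every coordinate $e_j$ lies in the span of $1$ and $\{\ell_u:u\in\mathcal U'\}$. By Assumption 1, $\mathcal U$ is one. Put

$$\kappa_+=\max_{u\in\mathcal U,\,j}\omega_j^2(u),\qquad \kappa_-=\min_{\text{reading sets }\mathcal U'}\ \max_{u\in\mathcal U',\,j}\omega_j^{-2}(u).$$

Both are at least one. The index is **balanced** if both equal one: no variance exceeds its baseline, and $n$ index values have baseline variances and linearly independent means. An example with $2n+1$ values consists of the baseline, a shift of each mean, and a halving of each variance.

**Definition 2 ($\delta$-fit).** A *competitor* $\widehat{\mathcal M}$ is any latent SCM with the same $n$, $d$, index labels, reference label and designated labels as $\mathcal M$. Its graph, prior parameters, mechanisms, intervention targets and decoder are free. It is a *$\delta$-fit* if, in every cell,

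$$H^2(P_{u,v},\hat P_{u,v}):=\int(\sqrt{p_{u,v}}-\sqrt{\hat p_{u,v}})^2\le\delta .$$

**Counterfactual error:** Fix a non-root node $i$ and draw a unit $x\sim P_{v_0}$. A prediction $\hat x^{\rm CF}$ *misses* the true counterfactual $x^{\rm CF}$ if it is undefined, lies outside $f(\mathbb R^n)$, or satisfies

$$\|f^{-1}(\hat x^{\rm CF})-f^{-1}(x^{\rm CF})\|_\infty>1/4 .$$

**Definition 3 (Seen and unseen queries).** The *seen query* moves the unit to regime $v_i$. Its answer is $F^{v_i}((F^{v_0})^{-1}(x))$, and the competitor uses the same formula with its own maps.

The *unseen query* applies the perfect intervention $z_i=c+\varepsilon_i$, where $c=\lceil m_i\rceil$ is the unit's mechanism value rounded up. The competitor abducts its own noise and applies a perfect intervention with value $\rho(c)$ at its own target of $v_i$. Its error $\operatorname{err}_i(\widehat{\mathcal M})$ is the infimum, over all maps $\rho:\mathbb Z\to\mathbb R$, of the probability of a miss.

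We write $\mathcal E_i(\delta)$ for the supremum of $\operatorname{err}_i$ over $\delta$-fits, and $\mathcal E_i^{\rm seen}(\delta)$ for the supremum of the miss probability on the seen query.

The unseen query moves $z_i$ by less than one noise standard deviation. The infimum over $\rho$ ensures that a competitor is not penalized for naming intervention values differently.

## 4 The Overlap Profile

**The profile:** Let $V_i$ consist of $v_0$ and the designated regimes of the non-root proper ancestors of $i$. For a unit with reference noise $\varepsilon$, put

$$r=\sum_{v\in V_i}\frac{p_v}{p_{v_0}}=1+\sum_{v_j\in V_i\setminus\{v_0\}}\exp(-\varepsilon_jm_j-m_j^2/2).$$

**Definition 4 (Overlap profile).** With $\varphi$ the standard normal density, the *overlap weight* of the unit and the *overlap profile* of node $i$ are

$$w(\varepsilon)=\int_{\mathbb R}\min\{\varphi(t),\,r\,\varphi(t-m_i)\}\,dt,\qquad \Psi_i(\beta)=\sup\{\gamma(S):\mathbb E_\gamma[1_Sw]\le\beta\}.$$

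The weight is the overlap between regime $v_i$ and the regimes in $V_i$, at the unit's ancestor values. The profile is the largest fraction of units whose total overlap is at most $\beta$. It does not depend on the decoder.

**From overlap to counterfactual error:** The proof shows that $w$ is the price, in fit, of corrupting a unit's counterfactual.

**Theorem 1 (Stability of counterfactuals; proof in Appendices B and C).** *Let $\mathcal M$ satisfy Assumptions 1 and 2, and let $i$ be a non-root node. As $\delta\to0$ with $\mathcal M$ fixed,*

$$\tfrac1{10}\,\Psi_i\big(\delta^{\kappa_++o(1)}\big)\ \le\ \mathcal E_i(\delta)\ \le\ 3\,\Psi_i\big(\delta^{1/\kappa_--o(1)}\big),\qquad \mathcal E^{\rm seen}_i(\delta)\le\delta^{1/\kappa_--o(1)}.$$

*For a balanced index, both arguments of $\Psi_i$ are $\delta^{1+o(1)}$. The lower bound is witnessed by competitors with the true prior and the true intervention targets.*

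These competitors satisfy all the assumptions of Anonymous (2027). Hence no quantitative version of that theorem, under the same assumptions, can improve on the lower bound.

**Corollary 2 (Rates; proof in Appendix D).** *In the setting of Theorem 1, let the index be balanced and put $L=\log(1/\delta)$.*

*(i) **(General mechanisms)** For every $\alpha\in(0,1)$ and all small $\delta$,*

$$\tfrac1{10}P_{v_0}\big(m_i^2\ge8(1+\alpha)L\big)\le\mathcal E_i(\delta)\le3P_{v_0}\big(m_i^2\ge8(1-\alpha)L\big)+\delta^{\alpha/2}.$$

*(ii) **(Linear mechanisms)** If all mechanisms are affine with nonnegative weights, then*

$$\mathcal E_i(\delta)=\delta^{4/(4+\mathrm{SNR})+o(1)},\qquad \mathrm{SNR}=\operatorname{Var}(m_i)/\operatorname{Var}(\varepsilon_i)\ \text{ under }P_{v_0}.$$

*(iii) **(A quadratic mechanism)** If $z_1=\varepsilon_1$ and $z_2=z_1^2+\varepsilon_2$, then*

$$\mathcal E_2(\delta)=\exp\big(-(\sqrt2+o(1))\sqrt L\big).$$

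Part (i) gives one perfect intervention a range of $\sqrt{8\log(1/\delta)}$ noise standard deviations. Part (ii) shows that stronger mechanisms make counterfactuals less stable. Part (iii) rules out every Hölder bound, already with two variables, although the seen query for the same model has error at most $\delta^{1-o(1)}$.

## 5 Learning from Finite Samples

**Corollary 3 (Finite samples; proof in Appendix D).** *In the setting of Theorem 1, draw $N$ independent samples from each cell and let $N\to\infty$.*

*(i) Let $\mathcal H_N$ be a finite class of competitors containing $\mathcal M$, with $\log|\mathcal H_N|\le N^{o(1)}$. With probability at least $1-1/N$, every likelihood maximizer in $\mathcal H_N$ has $\operatorname{err}_i\le3\Psi_i(N^{-1/\kappa_-+o(1)})$.*

*(ii) There are competitors with $\operatorname{err}_i\ge\frac1{10}\Psi_i(N^{-\kappa_+-o(1)})$ for which the law of the whole dataset is within total variation $o(1)$ of its law under $\mathcal M$.*

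Part (ii) compares just two models, so its rate does not come from the size of the decoder class.

## 6 A Lower Bound for Natural Effects

The competitors of Theorem 1 are smooth, but their derivatives are not uniformly bounded. We now give a non-asymptotic example with uniformly regular decoders and richer data.

For a treatment change $\xi\to\xi'$, a mediator $M$ and an outcome $Y$, we use the natural effects of Anonymous (2027):

$$\mathrm{NDE}=\mathbb E[Y_{\xi',M_\xi}-Y_{\xi,M_\xi}],\qquad \mathrm{NIE}=\mathbb E[Y_{\xi',M_{\xi'}}-Y_{\xi',M_\xi}].$$

Subscripts denote do-interventions on one draw of the noise. The total effect is the sum of the two.

Let $n\ge3$ and $\lambda\in[1,2]$, and let $\mathcal M$ be the chain

$$z_1=\varepsilon_1,\qquad z_{j+1}=\lambda z_j+\varepsilon_{j+1},\qquad x=z .$$

The treatment, mediator and outcome are $z_{n-2}$, $z_{n-1}$ and $z_n$. Allow any number of index values with $|\mu_{n-1}(u)|\le1$ and $\omega_{n-1}(u)\le1$. Allow any single-node perfect interventions at non-root nodes, those at the mediator having values in a fixed set $\mathcal C$ of size $K\ge1$.

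**Theorem 4 (Full mediation against none; proof in Appendix E).** *Let $t>6$ and $\eta=\exp(-(t-6)^2/8)$. Let $J$ be the set of even integers $j$ with $\operatorname{dist}([j,j+2],\mathcal C)\ge t$. There is a latent SCM $\widehat{\mathcal M}$ with the same prior and regimes such that:*

*(i) **(Decoder)** $\hat f$ and $\hat f^{-1}$ are $11$-Lipschitz and change only the mediator coordinate.*

*(ii) **(Data)** For every $u$, with probability at least $1-\eta$, $\hat F^v(\varepsilon)=F^v(\varepsilon)$ in all regimes simultaneously.*

*(iii) **(Effects)** In the reference regime, for every $u$ and $j\in J$, the change $j/\lambda\to(j+1)/\lambda$ has*

$$\mathrm{NDE}=0,\quad\mathrm{NIE}=\lambda,\qquad\qquad\widehat{\mathrm{NDE}}\in[\lambda(1-\eta),\lambda],\quad\widehat{\mathrm{NIE}}=0 .$$

By (ii), a test between the two models whose error probabilities sum to at most $1/2$ needs at least $1/(2\eta)$ units. This holds even if every unit is observed in every regime.

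At the baseline, $\lambda z_{n-2}$ is Gaussian with variance $s_n^2=\sum_{k=1}^{n-2}\lambda^{2k}$. Suppose $s_n\ge48K$ and take $t=s_n/(4K)$. The intervals $[j,j+2]$, $j\in J$, then contain $\lambda z_{n-2}$ with probability at least

$$1-\frac{2K(t+2)}{\sqrt{2\pi}\,s_n}>\frac23,$$

so the disagreement concerns typical treatments. The number of units needed is at least

$$\tfrac12\exp\big(s_n^2/(512K^2)\big).$$

For $K=1$ this is $\exp(\Omega(n))$ at $\lambda=1$ and $\exp(\Omega(4^n))$ at $\lambda=2$. In the latter case, a polynomial sample size requires $K=\Omega(2^n/\sqrt{\log n})$ preassigned intervention values at a single node.

## 7 Conclusion

Exact identifiability treats seen and unseen interventions alike, but an approximate fit does not. For a balanced index, seen counterfactuals are stable at a nearly linear rate, while the rate for the unseen query is set by the overlap profile. The main **limitations** are that the two bounds of Theorem 1 differ for an unbalanced index, and that its $o(1)$ terms depend on the true model. Further regimes may fill the gap, so the lower bounds apply to the stated designs. Corollary 3 assumes a global likelihood maximizer and says nothing about finding one.

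## A Notation and Elementary Facts

Hats mark the competitor. Constants and $o(1)$ terms may depend on $\mathcal M$, but never on the competitor. We write $\mathbf b_i$ for the $i$-th basis vector, $\varepsilon^v(x)=(F^v)^{-1}(x)$, and $a$ for the vector of proper ancestors of $z_i$. The quantities $m=m_i$, $r$ and $w$ are functions of $a$, or equivalently of the ancestors' reference noise.

Densities are taken with respect to $n$-dimensional Hausdorff measure on the union of the two decoder images. Each $g^v$ has unit Jacobian determinant, and the decoder's volume element is common to all cells. Hence, on $f(\mathbb R^n)$,

$$\log\frac{p_{u,v}}{p_v}=\ell_u(\varepsilon^v),\qquad \sum_{v\in V_i}p_v=e^{\Lambda}p_{v_i},\qquad \Lambda:=\log r+z_im-\frac{m^2}2. \tag{1}$$

In this notation,

$$w=\int\min(1,e^\Lambda)\,\varphi(z_i)\,dz_i. \tag{2}$$

Since $0<w\le1$, the nondecreasing function $\Psi_i$ satisfies $\Psi_i(\beta)\ge\beta$ on $[0,1]$. It tends to zero with $\beta$, because $\Psi_i(\beta)\le\gamma(w<s)+\beta/s$ for every $s>0$.

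**Fact 1.** *If $H^2(P,\hat P)\le\delta$ and $0<\tau\le1$, the set on which $|\log(\hat p/p)|\le\tau$ fails has mass at most $9\delta/\tau^2$ under each law.*

On that set, $(\sqrt p-\sqrt{\hat p})^2\ge(1-e^{-\tau/2})^2\max(p,\hat p)\ge\tau^2\max(p,\hat p)/9$.

**Fact 2.** *Let $q$ be a fixed Gaussian law with diagonal covariance, let $\kappa\ge1$, and let $\beta\to0$. If all its variances are at least $1/\kappa$, then $q(E)\le\beta$ implies $\gamma(E)\le\beta^{1/\kappa-o(1)}$. If all are at most $\kappa$, then $\gamma(E)\le\beta$ implies $q(E)\le\beta^{1/\kappa-o(1)}$.*

In the first case, $d\gamma/dq\le C\exp((\kappa-1)|e|^2/2+C|e|)$. Use this on the ball $|e|^2\le(2/\kappa)\log(1/\beta)$, and the Gaussian tail bound outside it. The second case reduces to the first after standardizing $q$.

**Fact 3.** *If a polynomial of degree at most four is bounded in absolute value by $\beta$ on a set of $\gamma$-measure at least $1/2$, its coefficients are $O(\beta)$.*

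Otherwise, normalizing the coefficients and passing to a limit would give a nonzero polynomial that vanishes on a set of measure at least $1/2$.

## B Proof of Theorem 1: the lower bound

The construction shifts $z_i$ where the reference mechanism is active and leaves it alone where the intervention is. The following lemma allows any family of single-node perfect interventions at non-root nodes, with arbitrary values.

**Lemma A1 (Stretching the gap).** *Let $h(a)$ be smooth and bounded, with $m+h$ non-constant. Let $\chi(a,z_i)\in[0,1]$ be smooth, with $1+h\,\partial_{z_i}\chi>0$. Put $\Phi(z)=z+h\chi\,\mathbf b_i$, keep the prior and the intervention values, and define*

$$\hat f=f\circ\Phi^{-1},\qquad \hat m_i=m+h,\qquad \hat m_k=m_k\circ\Phi^{-1}\quad(k\ne i).$$

*This is a latent SCM with the same non-root nodes. Moreover, $\hat F^v(\varepsilon)=F^v(\varepsilon)$ whenever $z=g^v(\varepsilon)$ satisfies*

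$$h\chi=0\ \text{ if }v\text{ targets }i,\qquad h\chi=h\ \text{ otherwise}. \tag{3}$$

*Proof.* On each line parallel to $\mathbf b_i$, the map $\Phi$ has positive derivative and bounded displacement. It is therefore a diffeomorphism of $\mathbb R^n$. Any new edge runs from an ancestor of $i$ to $i$ or to a child of $i$, so the graph stays acyclic. We delete unused edges. Composition with $\Phi^{-1}$ preserves whether a mechanism is constant.

Under (3), the point $\Phi(z)$ solves the hatted equations with noise $\varepsilon$. At $k\ne i$ this follows from the definition of $\hat m_k$, and at $i$ it is exactly (3). Hence $\hat F^v(\varepsilon)=\hat f(\Phi(z))=f(z)$. □

*Proof of the lower bound.* Let $\beta>0$ be small.

*Step 1 (choosing the units).* By the Neyman–Pearson lemma, $\Psi_i(\beta)$ is attained by a set $S$ consisting of $\{w<s\}$ and part of $\{w=s\}$, for some $s$. The law of $a$ has no atoms, so $S$ can be chosen to depend on $a$ only. At least half its mass lies in $\{m\ge0\}$ or in $\{m\le0\}$. We treat the first case; for the second, reverse the sign of $h$ and require $m<1/4$ on its support.

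For each integer $c$, split $S\cap\{m\ge0,\lceil m\rceil=c\}$ into two parts of equal mass. By inner regularity, these parts contain compact sets $K_c^0$ and $K_c^1$ of ancestor values, only finitely many of them nonempty, with

$$\sum_c\min\{\gamma(K_c^0),\gamma(K_c^1)\}\ge\Psi_i(\beta)/6. \tag{4}$$

Choose a smooth $h$ with values in $[0,1]$ that equals $k$ on every $K_c^k$. By outer regularity, its support can be taken so close to $\bigcup_cK_c^1$ that $m>-1/4$ on it and

$$\mathbb E_\gamma[1_{h\ne0}\,w]\le2\beta .$$

Then $\gamma(h\neq0)\le\Psi_i(2\beta)\to0$. As $m$ is a fixed non-constant continuous function, $m+h$ is non-constant for small $\beta$.

*Step 2 (placing the transition).* Let $\theta$ be smooth, zero on $(-\infty,-6]$ and one on $[-5,\infty)$, with $0\le\theta'\le2$. Set $\chi=\theta(\Lambda)$. Since $\partial_{z_i}\Lambda=m$,

$$1+h\,\partial_{z_i}\chi=1+hm\,\theta'(\Lambda)\ge1/2 .$$

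Lemma A1 therefore gives a competitor.

*Step 3 (the fit).* Let $p_0(a)$ be the baseline reference density of $a$. In regime $v_i$, the pair $(a,z_i)$ has baseline density $p_0(a)\varphi(z_i)$. Condition (3) can fail only if $h\ne0$ and $\Lambda>-6$, and there $1\le e^6\min(1,e^\Lambda)$.

In any other regime, the density of $(a,z_i)$ is at most $e^\Lambda p_0(a)\varphi(z_i)$. For regimes in $V_i$ this follows from the definition of $r$, and the remaining regimes give $(a,z_i)$ its reference law. Condition (3) can fail only if $h\ne0$ and $\Lambda<-5$, and there $e^\Lambda=\min(1,e^\Lambda)$.

By (2), condition (3) fails with baseline probability at most $2e^6\beta$ in each regime. By Fact 2, it fails with probability at most $\beta^{1/\kappa_+-o(1)}$ in each cell. This bounds the total variation distance, and $H^2$ is at most twice that distance. A choice $\beta=\delta^{\kappa_++o(1)}$ thus gives a $\delta$-fit.

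*Step 4 (no translation of values repairs the error).* Consider a unit with $a\in K_c^k$ and $|\varepsilon_i|\le1$. Whenever $|y-m|\le3$,

$$\Lambda(a,y)\ge m^2/2+m(y-m)\ge-9/2,$$

so $\Phi_i(a,y)=y+k$. In particular, the competitor abducts $\hat\varepsilon_i=\varepsilon_i$. The true $i$-th coordinate $y$ of its prediction solves $\Phi_i(a,y)=\rho(c)+\varepsilon_i$.

If the prediction does not miss, then $|y-c-\varepsilon_i|\le1/4$. This gives $|y-m|\le3$, and therefore

$$|\rho(c)-c-k|\le1/4 .$$

No value $\rho(c)$ satisfies this for both $k=0$ and $k=1$. The event $|\varepsilon_i|\le1$ is independent of $a$ and has probability above $0.68$. By (4), every $\rho$ misses with probability at least $0.68\,\Psi_i(\beta)/6>\Psi_i(\beta)/10$. □

## C Proof of Theorem 1: the upper bounds

**Roadmap.** We first recover the noise in each regime outside a small set. We then show that a wrong mechanism value forces the overlap above it into these small sets. Finally, we check that the predicted counterfactuals avoid them.

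Throughout, $\widehat{\mathcal M}$ is a $\delta$-fit, $R=2\sqrt{\log(1/\delta)}$ and $\tau=e^{-R}$. Thus $\tau=\delta^{o(1)}$, $\sqrt\tau R^C\to0$ for every $C$, and $\gamma(|e|>R)\le\delta$ for small $\delta$. A quantity is *negligible* if it is at most $\delta^{1/\kappa_--o(1)}$. By Fact 1, every event $E$ satisfies

$$P_v(E)\le e^\tau\hat P_v(E)+9\delta/\tau^2, \tag{5}$$

and the same holds with the two laws exchanged.

### C.1 Recovering the exogenous variables

**Lemma A2 (Stable recovery of the noise).** *For small $\delta$, after a signed permutation of the competitor's coordinates, each $v_j$ targets node $j$ in both models. For each regime $v$ there is a set $G_v$, contained in both decoder images, such that $P_v(G_v^c)$ and $\hat P_v(G_v^c)$ are negligible and, on $G_v$,*

$$|\log(\hat p_v/p_v)|\le\tau,\qquad|\varepsilon^v|,|\hat\varepsilon^v|\le R,\qquad|\hat\varepsilon^v-\varepsilon^v|\le C\tau .$$

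*Proof. Step 1 (matching the priors).* Here $\sigma>0$ is a constant that may decrease from line to line, and $\varepsilon,\hat\varepsilon$ refer to $v_0$. Let $G$ be the set on which $|\log(\hat p_{u,v_0}/p_{u,v_0})|\le\delta^{1/3}$ for all $u$. By Facts 1 and 2 and (5), its complement has mass $O(\delta^\sigma)$ under $P_{v_0}$ and $\hat P_{v_0}$. By (1),

$$\hat\ell_u(\hat\varepsilon)=\ell_u(\varepsilon)+O(\delta^\sigma)\quad\text{on }G. \tag{6}$$

For a large constant $C_0$, the set $G'=G\cap\{|\varepsilon|,|\hat\varepsilon|\le C_0\}$ has $\hat P_{v_0}$-mass at least $1/2$. Under that law $\hat\varepsilon\sim\gamma$, so Fact 3 applies to polynomials in $\hat\varepsilon$ on $G'$. In particular, (6) bounds the coefficients of every $\hat\ell_u$.

By Assumption 1, $e_j$ and $e_j^2$ are fixed linear combinations of $1$ and the $\ell_u$. The same combinations of $1$ and the $\hat\ell_u$ give $q_j,\tilde q_j\in\mathcal Q$, with bounded coefficients, such that

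$$\varepsilon_j=q_j(\hat\varepsilon)+O(\delta^\sigma),\qquad\varepsilon_j^2=\tilde q_j(\hat\varepsilon)+O(\delta^\sigma)\quad\text{on }G.$$

By Fact 3, the coefficients of $q_j^2-\tilde q_j$ are $O(\delta^\sigma)$. Write $q_j=\alpha_0+\sum_k\alpha_ke_k+\sum_k\beta_ke_k^2$. In $q_j^2-\tilde q_j$, the coefficient of $e_k^4$ is $\beta_k^2$, and that of $e_ke_l$ for $k\neq l$ is $2\alpha_k\alpha_l$. After decreasing $\sigma$, all $\beta_k$ and all but the largest of $\alpha_1,\dots,\alpha_n$ are therefore $O(\delta^\sigma)$. So, for some $k(j)$,

$$\varepsilon_j=\alpha_0+\alpha_{k(j)}\hat\varepsilon_{k(j)}+O\big(\delta^\sigma(1+|\hat\varepsilon|^2)\big)\quad\text{on }G.$$

Integrated over $G$ against $P_{v_0}$, both $\varepsilon$ and $\hat\varepsilon$ have bounded fourth moments, and their first two moments are within $O(\delta^\sigma)$ of those of $\gamma$. This follows from the density ratio bound on $G$ and Cauchy–Schwarz on $G^c$. Comparing means gives $\alpha_0=O(\delta^\sigma)$. Comparing second moments gives $\alpha_{k(j)}^2=1+O(\delta^\sigma)$ and $k(j)\ne k(j')$ for $j\ne j'$.

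Relabel the competitor by the resulting signed permutation, which preserves its normalization. Now $\hat\varepsilon=\varepsilon+O(\delta^\sigma)$ on $G'$. By (6) and Fact 3, the coefficients of $\hat\ell_u-\ell_u$ are $O(\delta^\sigma)$.

*Step 2 (reading the noise in every regime).* Take a reading set $\mathcal U'$ attaining $\kappa_-$. Let $G_v$ be the set on which $|\log(\hat p_{u,v}/p_{u,v})|\le\tau$ for all $u\in\mathcal U'$ and $|\varepsilon^v|,|\hat\varepsilon^v|\le R$. Facts 1 and 2, the Gaussian tail bound and (5) show that $G_v^c$ is negligible under both laws. On $G_v$, for $u\in\mathcal U'$,

$$\ell_u(\varepsilon^v)=\hat\ell_u(\hat\varepsilon^v)+O(\tau)=\ell_u(\hat\varepsilon^v)+O(\tau+\delta^\sigma R^2).$$

We have $\delta^\sigma R^2=o(\tau)$, and each coordinate is a fixed combination of $1$ and these $\ell_u$. Hence $|\hat\varepsilon^v-\varepsilon^v|\le C\tau$.

*Step 3 (matching the targets).* For a non-root node $j$, fix a closed ball in $z$-space on which $|m_j|$ is bounded away from zero. The baseline latent densities of $v_0$ and $v_j$ are bounded below there, so the image of the ball meets $G_{v_0}\cap G_{v_j}$ for small $\delta$. At such a point,

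$$\hat\varepsilon_j^{v_j}-\hat\varepsilon_j^{v_0}=m_j+O(\tau)\ne0 .$$

The vectors $\hat\varepsilon^{v_j}$ and $\hat\varepsilon^{v_0}$ can differ only at the competitor's target. That target is therefore $j$. □

### C.2 Recovering the mechanism

Write $D(e)=m_i(g^{v_0}(e))$ and $\hat D(e)=\hat m_i(\hat g^{v_0}(e))$. Neither depends on $e_i$. The vectors $\varepsilon^{v_i}$ and $\varepsilon^{v_0}$ differ only in coordinate $i$, where $\varepsilon_i^{v_i}=z_i$, and the same holds for the competitor. Since the targets match, every $v\in V_i$ satisfies

$$\varepsilon_i^{v_i}-\varepsilon_i^v=D(\varepsilon^{v_i}),\qquad\hat\varepsilon_i^{v_i}-\hat\varepsilon_i^v=\hat D(\hat\varepsilon^{v_i}). \tag{7}$$

We regard $\Lambda$ as the function $\log r(e)+e_iD(e)-D(e)^2/2$ of $e=\varepsilon^{v_i}$. By Assumption 2, the maps $g^v$, $D$ and $\Lambda$ have polynomially bounded gradients. For $\log r$, note that the gradient of a log-sum-exp is a convex combination of the gradients of its arguments.

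**Lemma A3 (Mechanism errors have small overlap).** *For $B=\{e:|\hat D(e)-D(e)|>\sqrt\tau\}$, the quantity $\mathbb E_\gamma[1_Bw]$ is negligible.*

*Proof.* Put $A=G_{v_i}\cap\{\hat\varepsilon^{v_i}\in B\}$. Suppose a point of $A$ lies in $G_v$ for some $v\in V_i$. There, (7) and Lemma A2 give

$$\hat D(\hat\varepsilon^{v_i})=D(\varepsilon^{v_i})+O(\tau)=D(\hat\varepsilon^{v_i})+O(\tau R^C).$$

For small $\delta$, this contradicts the definition of $B$. Hence $A\subseteq G_v^c$ for all $v\in V_i$.

Membership in $B$ does not depend on $e_i$, and $\hat\varepsilon^{v_i}\sim\gamma$ under $\hat P_{v_i}$. By (2),

$$\mathbb E_\gamma[1_Bw]=\int1_B(\hat\varepsilon^{v_i})\min\{1,e^{\Lambda(\hat\varepsilon^{v_i})}\}\,d\hat P_{v_i}.$$

On $G_{v_i}$ we have $\hat p_{v_i}\le e^\tau p_{v_i}$ and $\Lambda(\hat\varepsilon^{v_i})=\Lambda(\varepsilon^{v_i})+O(\tau R^C)$. By (1), the integral is at most

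$$\hat P_{v_i}(G_{v_i}^c)+2\int_Ae^{\Lambda(\varepsilon^{v_i})}\,dP_{v_i}=\hat P_{v_i}(G_{v_i}^c)+2\sum_{v\in V_i}P_v(A).$$

Every term is negligible. □

### C.3 Recovering the counterfactuals

Let $\varepsilon$ and $\hat\varepsilon$ be the reference noises abducted from the factual unit $x$.

*Step 1 (the unseen query in noise coordinates).* Take $\rho(c)=c$ in the relabelled competitor. With $c=\lceil D(\varepsilon)\rceil$, the two answers are $x^{\rm CF}=F^{v_0}(\varepsilon')$ and $\hat x^{\rm CF}=\hat F^{v_0}(\hat\varepsilon')$, where

$$\varepsilon'=\varepsilon+(c-D(\varepsilon))\mathbf b_i,\qquad\hat\varepsilon'=\hat\varepsilon+(c-\hat D(\hat\varepsilon))\mathbf b_i .$$

Suppose $x\in G_{v_0}$ and $\hat\varepsilon\notin B$. For small $\delta$, we have $|\hat D(\hat\varepsilon)-D(\varepsilon)|\le2\sqrt\tau$, and hence $|\hat\varepsilon'-\varepsilon'|\le3\sqrt\tau$. It also follows that $\hat\varepsilon'=T_k(\hat\varepsilon)$ for some $k\in\{-1,0,1\}$, where

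$$T_k(e)=e+\big(\lceil\hat D(e)\rceil+k-\hat D(e)\big)\mathbf b_i .$$

*Step 2 (the prediction lies in the good set).* Let $Z=\{e:\hat F^{v_0}(e)\notin G_{v_0}\}$, so that $\gamma(Z)$ is negligible. Each $T_k$ shifts $e_i$ by at most $2$, by an amount that does not depend on $e_i$. It preserves Lebesgue measure, and on $|e|\le R$ it changes the Gaussian density by a factor of at most $e^{2R+2}$. Thus

$$\gamma(|e|\le R,\ T_k(e)\in Z)\le e^{2R+2}\gamma(Z)$$

is negligible.

*Step 3 (the error probability).* If $x\in G_{v_0}$, $\hat\varepsilon\notin B$ and $\hat\varepsilon'\notin Z$, then

$$\varepsilon^{v_0}(\hat x^{\rm CF})=\hat\varepsilon'+O(\tau)=\varepsilon'+O(\sqrt\tau).$$

Applying $g^{v_0}$, the true causal coordinates of the two answers differ by $O(\sqrt\tau R^C)=o(1)$. There is then no miss.

Choose $\delta'=\delta^{1/\kappa_--o(1)}$ large enough to absorb all the negligible terms. Lemma A3 gives $\gamma(B)\le\Psi_i(\delta')$. By (5),

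$$\operatorname{err}_i(\widehat{\mathcal M})\le2\gamma(B)+\delta'\le3\Psi_i(\delta').$$

*Step 4 (the seen query).* Under $\hat P_{v_0}$, the prediction $\hat x^{\rm CF}=\hat F^{v_i}(\hat\varepsilon)$ has law $\hat P_{v_i}$. By Lemma A2 and (5), we have $x\in G_{v_0}$ and $\hat x^{\rm CF}\in G_{v_i}$ outside an event of negligible $P_{v_0}$-probability. In that case,

$$\varepsilon^{v_i}(\hat x^{\rm CF})=\hat\varepsilon+O(\tau)=\varepsilon+O(\tau).$$

The true answer is $F^{v_i}(\varepsilon)$, and applying $g^{v_i}$ shows that there is no miss. This completes the proof of Theorem 1. □

## D Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $Q$ be the upper tail of the standard normal law. Since $r\ge1$, we have $w\ge2Q(|m|/2)$. Splitting the integral defining $w$ at $m/2$ gives $w\le(1+r)Q(|m|/2)\le re^{-m^2/8}$. Consequently, for every $t>0$,

$$\Psi_i(\beta)\le P_{v_0}(|m|\ge t)+\frac{\beta}{2Q(t/2)},\qquad\mathbb E_\gamma[1_{|m|\ge t}\,w]\le e^{-t^2/8}\sum_{v\in V_i}P_v(|m|\ge t). \tag{8}$$

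We combine these with Theorem 1 and $Q(t/2)=e^{-(1+o(1))t^2/8}$.

(i) For the upper bound, take $t^2=8(1-\alpha)L$ in the first inequality. Its last term is then $\delta^{\alpha-o(1)}$. For the lower bound, take $t^2=8(1+\alpha)L$. The set $\{|m|\ge t\}$ has overlap at most $n\delta^{1+\alpha}$, so it is admissible in $\Psi_i(\delta^{1+o(1)})$.

(ii) Put $s^2=\mathrm{SNR}$. In each regime, $m$ is an affine function of the noise, with coefficients that are sums of products of edge weights. An intervention deletes nonnegative terms from these sums, so it cannot increase the variance of $m$. Therefore $P_v(|m|\ge t)\le e^{-t^2/(2s^2)+O(t)}$ for all $v\in V_i$, with a matching lower bound at $v_0$.

Take $t^2=L/(1/8+1/(2s^2))$. At $\beta=\delta^{1-o(1)}$, both terms in the first inequality of (8) are $\delta^{4/(4+s^2)+o(1)}$. For the lower bound, multiply $t^2$ by $1+\alpha$. The set $\{|m|\ge t\}$ then has overlap at most $\delta^{1+\alpha-o(1)}$ and mass $\delta^{4(1+\alpha)/(4+s^2)+o(1)}$. Let $\alpha\to0$.

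(iii) Here $P_{v_0}(|m|\ge t)=e^{-(1+o(1))t/2}$. Substitute this into (i), where the term $\delta^{\alpha/2}$ is of smaller order, and let $\alpha\to0$. □

*Proof of Corollary 3.* (i) Suppose a candidate is not a $\delta$-fit. Markov's inequality for the square root of the likelihood ratio shows that its likelihood reaches that of $\mathcal M$ with probability at most $(1-\delta/2)^N\le e^{-N\delta/2}$. Take $\delta=2\log(N|\mathcal H_N|)/N=N^{-1+o(1)}$, apply a union bound, and use Theorem 1.

(ii) Use the competitor of Appendix B with $\delta=1/(N\log N)$. Squared Hellinger distance is subadditive over products, so for the whole dataset it is $O(1/\log N)$. Total variation is at most Hellinger distance. □

## E Proof of Theorem 4: full mediation against none

*Step 1 (the competitor).* Put $i=n-1$ and $m=\lambda z_{n-2}$. Choose smooth functions $\zeta$ and $\chi_0$ with values in $[0,1]$ such that:

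- $\zeta$ is supported in $[0,2]$, with $\zeta(1)=1$ and $|\zeta'|\le2$;
- $\chi_0(y)=1$ for $|y|\le t/2-2$ and $\chi_0(y)=0$ for $|y|\ge t/2+2$, with $|\chi_0'|\le1/2$.

Set

$$h=-\sum_{j\in J}\zeta(m-j),\qquad\chi=\chi_0(z_i-m).$$

The bumps have disjoint interiors, so $|h|\le1$ and $m+h$ is non-constant. We have $\partial_{z_i}\Phi_i\in[1/2,3/2]$, so Lemma A1 applies. Also $|\partial_{z_{n-2}}\Phi_i|\le\lambda(2+1/2)\le5$. The Jacobian of $\Phi$ differs from the identity in a single triangular $2\times2$ block. That block and its inverse have norm at most $\sqrt{1+100+4}<11$. This proves (i).

*Step 2 (the data).* Suppose $|\varepsilon_i|\le t/2-2$. In a regime that does not target $i$, we have $z_i-m=\varepsilon_i$, so $\chi=1$. In a regime that sets $z_i=c+\varepsilon_i$ with $c\in\mathcal C$, either $h=0$ or $|m-c|\ge t$. In the latter case $|z_i-m|\ge t/2+2$, so $\chi=0$.

Thus (3) holds in all regimes at once. For every $u$, the exceptional event has probability at most $2Q(t/2-3)\le\eta$. This proves (ii).

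*Step 3 (the effects).* In $\mathcal M$, the treatment change raises the mediator by one and reaches the outcome only through it. Hence $\mathrm{NDE}=0$ and $\mathrm{NIE}=\lambda$.

In $\widehat{\mathcal M}$, the mechanism $m+h$ equals $j$ at both $m=j$ and $m=j+1$. The mediator is $j+\varepsilon_i$ under both treatments, so $\widehat{\mathrm{NIE}}=0$ and $\widehat{\mathrm{NDE}}$ equals the total effect.

The competitor's outcome is $\lambda(\Phi^{-1}(\hat z))_i+\varepsilon_n$. Under the first treatment $h=0$, so $(\Phi^{-1}(\hat z))_i=j+\varepsilon_i$. Under the second $h=-1$, so this coordinate lies in $j+\varepsilon_i+[0,1]$, and it equals $j+\varepsilon_i+1$ whenever $|\varepsilon_i|\le t/2-2$. The total effect therefore lies in $[\lambda(1-\eta),\lambda]$. This proves (iii). □
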